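# Sensors with Gaussian Input for Which the Pessimistic Information Measure Is Exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moment-based measure $S(\theta)$ of Stein and Nossek is a lower bound on the Fisher information $F(\theta)$. It is known to be exact for several exponential families, and it is applied to nonlinear devices driven by a Gaussian signal. We ask for which of these devices it is exact. The input is Gaussian with unknown mean $\theta$ and known variance. The device may be noisy, and its output is real, has a law depending on $\theta$, and possesses the moments that enter the bound.

If the output is not confined to a locally finite set of levels, then $S=F$ on an interval holds for precisely two kinds of device, up to an affine change of the output. One adds Gaussian noise. The other is a four-parameter family of saturating sensors which stop a Brownian path on a parabola. For the simpler bound built from mean and variance, we obtain a classification for all output alphabets: the device adds Gaussian noise or its output is binomial. A noise-free monotone device satisfies $S=F$ on an interval if and only if it is affine or has at most three levels. For noisy devices with locally finite alphabets, we show that $S=F$ on an interval is impossible for almost every choice of four or more levels, but we do not classify the remaining cases.

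**Index Terms:** Brownian motion, entire functions, exponential families, Fisher information lower bound, nonlinear systems, quantization, square-root boundary.

## I. Introduction

Consider a sensor which is driven by the signal

$$Y\sim\mathcal N(\theta,1)\tag{1}$$

and delivers a real output $Z$, from which the deterministic parameter $\theta\in\mathbb R$ is to be inferred. By a *sensor* we mean any Markov kernel $K(\mathrm dz\mid y)$ that does not depend on $\theta$. This covers limiters, quantizers and power detectors, with or without internal noise. Kernels which agree for almost every $y$ are identified.

We call a sensor *informative* if the law of $Z$ depends on $\theta$. Its output is *digital* if it is concentrated on a set with finitely many points in every bounded interval, and *analog* otherwise. The *levels* of a digital output are the values taken with positive probability. Null events are the same for all $\theta$, so these notions do not refer to a particular parameter value.

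### A. The Fisher Information at the Sensor Output

Under (1), the score of the output and the Fisher information are

$$s_z(\theta)=\mathrm E_\theta[Y\mid Z=z]-\theta,\qquad F(\theta)=\mathrm E_\theta\big[s_Z^2(\theta)\big]\le 1 .\tag{2}$$

Let $g(Z)$ be square integrable for all $\theta$ in an open interval $\Theta$. The Laplace integral $\mathrm E_\theta[g(Z)]=\mathrm E_0[g(Z)\mathrm e^{\theta Y-\theta^2/2}]$ can then be differentiated on $\Theta$, which gives

$$\frac{\partial}{\partial\theta}\mathrm E_\theta[g(Z)]=\mathrm E_\theta\big[g(Z)s_Z(\theta)\big].\tag{3}$$

### B. Moment-Based Lower Bounds

Let $k\geq1$, and assume throughout that $\mathrm E_\theta[Z^{2k}]<\infty$ on $\Theta$. Denote by $S_k(\theta)$ the squared norm of the orthogonal projection of $s_Z(\theta)$ onto the polynomials in $Z$ of degree at most $k$. Then $S_k\le F$, and by (3) the bound can be computed from the output moments and their derivatives. This hierarchy is due to Jarrett [1].

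With the output mean $\mu_1$ and variance $\mu_2$, its first member is the bound

$$S_1=\frac{(\mu_1')^2}{\mu_2}\tag{4}$$

studied in [2]. With the skewness $\bar\mu_3$ and the kurtosis $\bar\mu_4$, its second member is the pessimistic measure of Stein and Nossek [3],

$$S=S_2=\frac{(\mu_1')^2}{\mu_2}+\frac{\big(\mu_2'-\mu_1'\sqrt{\mu_2}\,\bar\mu_3\big)^2}{\mu_2^2\,(\bar\mu_4-\bar\mu_3^2-1)} .\tag{5}$$

The last term is omitted for a binary output. Neither $S_k$ nor $F$ changes under an invertible affine map of $Z$.

We call a sensor *$k$-exact* if $S_k(\theta)=F(\theta)$ on a subset of $\Theta$ with a finite accumulation point. It will turn out that equality then holds on all of $\Theta$.

### C. Tightness of the Bounds

In [3], the equality $S=F$ is verified for Gaussian, exponential, Bernoulli and Poisson outputs. More generally, a bound of this type is exact when it is built from the sufficient statistics of an exponential family [4]. Conversely, equality in the Cramér–Rao inequality on an interval forces an exponential family under regularity conditions [5].

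These statements concern the output law alone. They do not say whether a sensor can produce that law from the input (1), which is the input of the squaring device and the smooth limiter in [3]. The familiar exact sensors for this input are additive Gaussian noise and the hard limiter [2].

By (2), the gap $F-S_k$ is also the excess mean squared error of the best polynomial estimator of $Y$ over the conditional mean. Linearity of the conditional mean under independent additive noise is studied in [6]. For additive Gaussian noise and an arbitrary input, Alghamdi and Calmon [7] show that a polynomial conditional mean must be affine. Here the input is Gaussian and the channel is arbitrary, and a quadratic conditional mean does occur. To our knowledge, the exact sensors have not been determined before, even for $k=1$.

### D. Contribution and Outline

For informative sensors with input (1), and up to an invertible affine map of the output, we prove the following.

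- A sensor with analog output is $2$-exact if and only if it adds Gaussian noise or is one of the parabolic sensors of Section III (Result 2).
- A sensor with any output alphabet is $1$-exact if and only if it adds Gaussian noise or has a binomial output (Result 3).
- Any four levels of a $2$-exact digital output are algebraically dependent (Result 4).
- A noise-free monotone device is $2$-exact if and only if it is affine or has at most three levels (Result 5).

Section II derives a structure theorem for every order $k$. Its main observation is that the multiplicity of a complex zero of the likelihood must be a polynomial in the output. Section III constructs exact sensors, and Sections IV and V treat analog and digital outputs. Section VI covers noise-free devices, identifies standard output models that no sensor can produce, and shows that equality on a grid of parameter values does not imply exactness.

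## II. Structure of Exact Sensors

We use two classical theorems on entire functions [8]. By Hadamard's theorem, an entire function of order at most $\rho$ with finitely many zeros has the form $p\,\mathrm e^{q}$, with polynomials $p,q$ and $\deg q\le\rho$. By Picard's theorem, a nonconstant entire function omits at most one value.

### A. Complex Extension of the Likelihood

For $\theta=0$, let $\nu$ be the law of $Z$ and let $\pi_z$ be the conditional law of $Y$ given $Z=z$. Since $\mathrm E_0[\mathrm e^{Y^2/4}]<\infty$, the integral $C(z)=\int\mathrm e^{y^2/4}\pi_z(\mathrm dy)$ is finite for almost every $z$. For these $z$, define

$$L_z(\theta)=\int\mathrm e^{\theta y-\theta^2/2}\,\pi_z(\mathrm dy),\qquad\theta\in\mathbb C .\tag{6}$$

From $|\theta y|\le y^2/4+|\theta|^2$ we get $|L_z(\theta)|\le C(z)\mathrm e^{3|\theta|^2/2}$. Thus $L_z$ is entire of order at most two. It is positive on the real axis, and $L_z(0)=1$.

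For real $\theta$, the output law is $L_z(\theta)\nu(\mathrm dz)$ and $s_z=L_z'/L_z$. The latter formula extends $s_z$ to a meromorphic function. By Fubini's theorem,

$$\int L_z(\theta)\,\nu(\mathrm dz)=1,\qquad\forall\theta\in\mathbb C,\tag{7}$$

with absolute convergence.

### B. Interpolation of the Score

Let the sensor be $k$-exact. Choose a convergent sequence of distinct points $\theta_l$ at which $S_k=F$. At each of them, the score agrees almost surely with a polynomial of degree at most $k$. After removing countably many null sets, we obtain one set $\mathcal Z$ with $\nu(\mathcal Z)=1$ on which (6) is defined and all these identities hold.

Choose distinct points $z_1,\dots,z_M\in\mathcal Z$, where $M=\min(k+1,|\mathcal Z|)$, and let $g_1,\dots,g_M$ be their Lagrange polynomials. Then

$$s_z(\theta)=\sum_{i=1}^M g_i(z)\,s_{z_i}(\theta),\qquad\forall z\in\mathcal Z,\tag{8}$$

holds at every $\theta_l$. By the identity theorem, (8) is an identity of meromorphic functions of $\theta$. In particular, $S_k=F$ on all of $\Theta$.

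### C. Zeros of the Likelihood

For $\theta_0\in\mathbb C$, let $n_{\theta_0}(z)\in\{0,1,2,\dots\}$ be the multiplicity of $\theta_0$ as a zero of $L_z$. This is the residue of $s_z$ at $\theta_0$, so (8) yields

$$n_{\theta_0}(z)=\sum_{i=1}^M g_i(z)\,n_{\theta_0}(z_i),\qquad\forall z\in\mathcal Z .\tag{9}$$

By (7), the event $n_{\theta_0}(Z)=0$ has positive probability.

Suppose that this probability is less than one for some $\theta_0$. Then (9) is a nonconstant polynomial with integer values on $\mathcal Z$. Such a polynomial takes integer values at only finitely many points of any bounded interval, so the output is digital.

Suppose instead that $n_{\theta_0}(Z)=0$ almost surely for every $\theta_0$. By (9), a zero of $L_z$ must be one of the countably many zeros of $L_{z_1},\dots,L_{z_M}$. Hence $L_z$ has no zeros at all for almost every $z$, and Hadamard's theorem gives

$$L_z(\theta)=\mathrm e^{\theta a(z)-\theta^2b(z)/2}.\tag{10}$$

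This last step is the one in Cramér's proof of his decomposition theorem [9]; see [10] for a recent use in estimation theory. The coefficients are $a(z)=s_z(0)$ and $b(z)=-s_z'(0)$. By (8), they are real polynomials of degree at most $k$.

Comparing (10) with (6) shows that $b(Z)\le1$ and

$$\pi_z=\mathcal N\big(a(z),1-b(z)\big).\tag{11}$$

On the set $\{b<0\}\cup\{b=0,\ a\ne0\}$, the sum $L_z(\theta)+L_z(-\theta)$ tends to infinity as $\theta\to\infty$. By (7) and Fatou's lemma, this set is null. Therefore $b(Z)\ge0$, and for an informative sensor

$$\mathrm P\big(b(Z)>0\big)>0.\tag{12}$$

Conversely, (10) gives the polynomial score $a(z)-\theta b(z)$. The conditional variance of $Y$ is then $1-b(Z)$ for every $\theta$. Since the variance of $Y$ is one, (2) becomes

$$F(\theta)=\mathrm E_\theta[b(Z)].\tag{13}$$

**Result 1.** *A $k$-exact sensor satisfies one of the following alternatives.*

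*(i) For almost every $z$, the likelihood has the form (10), with polynomials $a,b$ of degree at most $k$ and $0\le b(Z)\le1$.*

*(ii) There is a polynomial $n$ of degree at most $k$ such that $n(Z)\in\{0,1,2,\dots\}$ almost surely and $0<\mathrm P(n(Z)=0)<1$. In this case the output is digital.*

*A sensor with analog output is $k$-exact if and only if it satisfies (i).*

## III. Special Cases of Exact Sensors

### A. Linear Sensors

Let $W$ be standard Gaussian and independent of $Y$. We call

$$Z=Y+\sigma W,\qquad\sigma\ge0,\tag{14}$$

a *linear sensor*. Its score is $(z-\theta)/(1+\sigma^2)$, so it is $k$-exact for every $k\ge1$.

### B. Parabolic Sensors

Let the internal noise of the sensor be a standard Brownian bridge $B^\circ$, independent of $Y$. The process

$$X_t=tY+B_t^\circ,\qquad0\le t\le1,\tag{15}$$

is a Brownian motion with drift $\theta$ and $X_1=Y$. It is generated without knowledge of $\theta$.

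Fix four constants with

$$0<T\le1,\qquad c>0,\qquad|d|<c,\qquad v\in\mathbb R.\tag{16}$$

The *parabolic sensor* stops the path at the time

$$\tau=\inf\Big\{t\in[0,T]:\ \big|X_t-vt+d\sqrt T\big|=c\sqrt{T-t}\Big\}\tag{17}$$

and delivers

$$Z=\frac{X_\tau-v\tau+d\sqrt T}{c\sqrt T}.\tag{18}$$

The path starts inside the parabola and almost surely misses its tip. Hence $0<\tau<T$ and $0<|Z|<1$. From (17) and (18), we have $\tau=b(Z)$ and $X_\tau=a(Z)$, where

$$b(z)=T(1-z^2),\qquad a(z)=\sqrt T\,(cz-d)+v\,b(z).\tag{19}$$

Optional stopping gives

$$L_Z(\theta)=\mathrm E_0\big[\mathrm e^{\theta X_1-\theta^2/2}\,\big|\,Z\big]=\mathrm e^{\theta X_\tau-\theta^2\tau/2}.\tag{20}$$

This is (10) with the polynomials (19), so the sensor is $2$-exact.

Brownian motion stays in any tube around a continuous path from the origin with positive probability. Consequently,

$$\mathrm P(\tau>t)>0,\qquad\forall t<T .\tag{21}$$

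The output therefore takes arbitrarily small nonzero values and is analog. The coefficient of $z^2$ in the score is $T(\theta-v)$, so $S_1(\theta)<S(\theta)=F(\theta)$ for all $\theta\ne v$.

The quadratic log-likelihood of a stopped Brownian motion is standard [11]. The analysis of square-root boundaries goes back to Breiman [12] and Shepp [13], and we use Shepp's exponential martingale method below. What is new here is that this construction supplies every nonlinear $2$-exact analog sensor.

The case $T=1$, $d=v=0$ is particularly simple. By (13), $F=1-\mu_1^2-\mu_2$. Also $\mathrm E_\theta[(X_\tau-\theta\tau)^2]=\mathrm E_\theta[\tau]\le1$, and with $Z=X_\tau/c$ this gives

$$F(0)=\frac{c^2}{1+c^2},\qquad S(\theta)=F(\theta)\ge1-\frac{(1+|\theta|)^2}{c^2}.\tag{22}$$

Thus a sensor with output in $(-1,1)$ can be $2$-exact and lose arbitrarily little information on a given bounded parameter range.

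### C. Binomial Sensors

Suppose that, for a fixed $N$, the output has the law $\mathrm{Bin}(N,p(\theta))$ for every $\theta$. Its score is affine in $z$, so the sensor is $1$-exact.

Such sensors exist for every $N\geq1$. Split $[0,1]$ into $N$ equal intervals and count the positive increments of (15). The count is binomial with $p(\theta)=\Phi(\theta/\sqrt N)$, where $\Phi$ is the standard Gaussian distribution function. For $N=1$ this is the hard limiter.

## IV. Exactness – Analog Outputs

In this section the sensor is informative and satisfies alternative (i) of Result 1 with $k=2$. We determine for which polynomials $a,b$ and which laws $\nu$ the normalization (7) can hold. Note that $Z$ is bounded whenever $b$ is nonconstant, because $0\le b(Z)\le1$.

### A. Constant Conditional Variance

Let $b$ be a constant $T$, so that $0<T\le1$ by (12). Then (7) reads $\mathrm E_0[\mathrm e^{\theta a(Z)}]=\mathrm e^{T\theta^2/2}$, which means that $a(Z)\sim\mathcal N(0,T)$ for $\theta=0$. A polynomial of degree zero or two is bounded on one side, so $a$ has degree one.

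By (11), the pair $(a(Z),Y)$ is jointly Gaussian with covariance $T$. Given $Y$, the variable $a(Z)/T$ therefore has the law $\mathcal N(Y,(1-T)/T)$. Up to an affine map, the sensor is linear.

### B. A Single Branch

We next exclude the case $a=f(b)$ with a polynomial $f$. Let $\Lambda$ be a Lipschitz constant of $f$ on $[0,1]$. Choose a real $\theta$ with $\theta f(0)\le0$ and $|\theta|>2\Lambda$. Then

$$L_Z(\theta)\le\mathrm e^{(\Lambda|\theta|-\theta^2/2)\,b(Z)}\le1,\tag{23}$$

and the second inequality is strict when $b(Z)>0$. Together with (12), this contradicts (7). In particular, $b$ cannot have degree one.

It remains to treat $\deg b=2$. Completing the square, we write

$$b(Z)=t_0+\epsilon U^2,\qquad a(Z)=v\,b(Z)+cU-m,\tag{24}$$

where $U$ is an invertible affine function of $Z$, $\epsilon=\pm1$, and $t_0,v,c,m$ are real. The case $c=0$ has just been excluded. Replacing $U$ by $-U$ if necessary, we take $c>0$.

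By (7), $\mathrm E_v[L_Z(v+\lambda)/L_Z(v)]=1$ for all $\lambda$. With (24), this becomes

$$\mathrm E_v\big[\mathrm e^{\lambda cU-\epsilon\lambda^2U^2/2}\big]=\mathrm e^{\lambda m+\lambda^2t_0/2}.\tag{25}$$

Since $U$ is bounded, both sides may be expanded in powers of $\lambda$.

### C. A Widening Parabola

Let $\epsilon=1$. For real $\lambda$, the integrand in (25) is at most $\mathrm e^{c^2/2}$. By dominated convergence, the left side tends to $\mathrm P_v(U=0)<1$ as $|\lambda|\to\infty$. If $t_0\ge0$, the right side is at least one whenever $\lambda m\ge0$, which is a contradiction. Hence $t_0=-r^2$ with $r>0$.

Define the Hermite polynomials by $\mathrm e^{\lambda x-\lambda^2/2}=\sum_j\mathrm{He}_j(x)\lambda^j/j!$. The even coefficients of (25) give

$$\mathrm{He}_{2j}(c)\,\mathrm E_v[U^{2j}]=r^{2j}\,\mathrm{He}_{2j}(m/r),\qquad j\ge0 .\tag{26}$$

From $\mathrm{He}_j(x)=\mathrm E[(x+\mathrm iW)^j]$ we obtain, for small $|u|$,

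$$\sum_{j\ge0}\mathrm{He}_{2j}(x)\frac{u^j}{j!}=\frac1{\sqrt{1+2u}}\,\mathrm e^{x^2u/(1+2u)} .\tag{27}$$

For every real $x$, the right side is holomorphic for $|u|<1/2$ and singular at $u=-1/2$. Therefore

$$\limsup_{j\to\infty}\big|\mathrm{He}_{2j}(x)/j!\big|^{1/j}=2 .\tag{28}$$

Moreover, $\mathrm E_v[U^{2j}]^{1/j}$ converges to $\operatorname{ess\,sup}U^2$. Dividing (26) by $j!$ and taking $j$-th roots of absolute values, we find $\operatorname{ess\,sup}U^2=r^2$.

It follows that $b(Z)=U^2-r^2\le0$ almost surely, contrary to (12). So $\epsilon=1$ is impossible.

### D. A Closing Parabola

Let $\epsilon=-1$. By (12), $T:=t_0$ is positive. Take $U/\sqrt T$ as the new output $Z$ and set $d=m/\sqrt T$. Then $a$ and $b$ are the polynomials (19), and $|Z|\le1$. After rescaling $\lambda$, equation (25) reads

$$\mathrm E_v\big[\mathrm e^{\lambda cZ+\lambda^2Z^2/2}\big]=\mathrm e^{\lambda d+\lambda^2/2}.\tag{29}$$

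We expand both sides using $\mathrm e^{\lambda x+\lambda^2/2}=\mathrm E[\mathrm e^{\lambda(x+W)}]$. Since $c>0$, all moments of $c+W$ are positive, and

$$\mathrm E_v[Z^j]=\frac{\mathrm E[(d+W)^j]}{\mathrm E[(c+W)^j]},\qquad j\ge0 .\tag{30}$$

For $j=2$, condition (12) gives $(1+d^2)/(1+c^2)<1$. Thus $|d|<c$.

It remains to identify $\nu$ and to prove $T\le1$. Apply (17) and (18), with the present constants, to a standard Brownian motion on $[0,\infty)$. Denote the resulting output law by $\nu^*$. Since $\tau\le T$, optional stopping shows that $\nu^*$ satisfies (7) for the same function (10).

The derivation of (30) used only this normalization and the boundedness of $Z$. Hence $L_z(v)\nu(\mathrm dz)$ and $L_z(v)\nu^*(\mathrm dz)$ have the same moments. Both are measures on $[-1,1]$, so they coincide, and $\nu=\nu^*$.

Now $b(Z)$ has the law of $\tau$. Property (21) holds for every $T>0$, so $b(Z)\le1$ forces $T\le1$. All conditions in (16) are met. Finally, $\nu$ and (11) determine the joint law of $(Y,Z)$ for $\theta=0$, and with it the kernel $K$. The sensor is therefore the parabolic sensor with these constants.

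Combining the four cases with Result 1 and Section III gives the main statement.

**Result 2.** *An informative sensor with analog output is $2$-exact if and only if, up to an invertible affine map of the output, it is a linear sensor (14) or a parabolic sensor (15)–(18).*

For every other informative analog sensor, $S(\theta)<F(\theta)$ on $\Theta$ outside a set without finite accumulation points.

The four cases used alternative (i) but not the assumption of an analog output. So an informative $2$-exact sensor with digital output must satisfy alternative (ii).

## V. Exactness – Digital Outputs

### A. Reduction for the First-Order Bound

Let the sensor be informative and $1$-exact. Under alternative (i), $b$ has degree at most one, and Sections IV-A and IV-B show that the sensor is linear up to an affine map.

Under alternative (ii), we replace $Z$ by $n(Z)$ and divide by the greatest common divisor of its values. The set of levels is then a set $J\subseteq\{0,1,2,\dots\}$ with $0\in J$ and $\gcd J=1$.

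By (8), $s_j=s_0+j\eta$ for $j\in J$, with a meromorphic function $\eta$. Choose integers $e_j$, $j\in J$, only finitely many nonzero, with $\sum_j je_j=1$. The meromorphic function $w=\prod_j(L_j/L_0)^{e_j}$ satisfies $w'/w=\eta$ and $w(0)=1$. Comparing logarithmic derivatives, we obtain

$$L_j=L_0\,w^j,\qquad j\in J.\tag{31}$$

The function $w$ is finite and positive on the real axis. It is nonconstant because the sensor is informative.

Let $G(u)=\sum_{j\in J}\nu(\{j\})u^j$. Wherever $L_0(\theta)\ne0$, the value $w(\theta)$ is finite by (31), and (7) gives

$$L_0(\theta)\,G\big(w(\theta)\big)=1,\tag{32}$$

with absolute convergence of the series.

### B. Infinite Alphabets

Suppose that $J$ is infinite. A pole of $w$ would be a pole of $L_j$ for large $j$, so $w$ is entire. Being nonconstant, it is unbounded, also outside the zeros of $L_0$. Therefore $G$ is entire, and (32) holds on all of $\mathbb C$.

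It follows that $w$ omits every zero of $G$ and that $L_0$ has no zeros. By Hadamard's theorem, $L_0$ is the exponential of a polynomial of degree at most two. On the real axis we thus have

$$\ln G\big(w(\theta)\big)=O(\theta^2),\qquad|\theta|\to\infty.\tag{33}$$

By (6) and (31), the function $\theta^2/2+\ln L_0+j\ln w$ is the cumulant generating function of $\pi_j$, so it is convex. Dividing by $j$ and letting $j\to\infty$ in $J$ shows that $\ln w$ is convex. As it is nonconstant, it grows at least linearly along one half of the real axis.

Every large $u>0$ is therefore a value $w(\theta)$ with $|\theta|=O(\ln u)$. Since $G$ has nonnegative coefficients, (33) yields

$$\ln\max_{|x|=u}|G(x)|=\ln G(u)=O\big((\ln u)^2\big).\tag{34}$$

Thus $G$ has order zero. It is not a polynomial, so by Hadamard's theorem it has infinitely many zeros. The entire function $w$ omits all of them, which contradicts Picard's theorem. Hence $J$ is finite.

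### C. Finite Alphabets

Now $G$ is a polynomial of degree $N=\max J\ge1$ without roots in $[0,\infty)$. By continuity, (32) holds wherever $w$ is finite. So $w$ omits the roots of $G$.

Suppose that $G$ has two different roots $u_1,u_2$. Then

$$R=\frac{w-u_1}{w-u_2}\tag{35}$$

is nonconstant, entire and free of zeros; at a pole of $w$ it equals one. It is a rational expression in entire functions of finite order, so it has finite order [8]. Hence $R=\mathrm e^{q}$ with a nonconstant polynomial $q$.

On the compact interval $[0,\infty]$, the function $u\mapsto(u-u_1)/(u-u_2)$ is continuous and does not vanish. It therefore has a bounded continuous logarithm $\ell$. For real $\theta$, the difference $q(\theta)-\ell(w(\theta))$ is continuous with values in $2\pi\mathrm i\mathbb Z$, so it is constant. Then $q$ is bounded on the real axis, which is a contradiction.

Consequently, $G(u)$ is a multiple of $(u+r)^N$ for some $r>0$. By (31) and (32),

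$$\mathrm P_\theta(Z=j)=\binom Nj p^j(\theta)\big(1-p(\theta)\big)^{N-j},\qquad p=\frac{w}{w+r}.\tag{36}$$

Together with Section III, this settles the first-order bound.

**Result 3.** *An informative sensor is $1$-exact if and only if, up to an invertible affine map of the output, it is linear or its output has a law $\mathrm{Bin}(N,p(\theta))$ for all $\theta$, with $N$ fixed. Every $N\ge1$ occurs.*

### D. The Second-Order Bound

Every function on at most three points agrees with a polynomial of degree at most two. So every digital sensor with at most three levels is $2$-exact.

Consider an informative $2$-exact digital sensor, and let $z_1,\dots,z_4$ be distinct levels. By the remark after Result 2, alternative (ii) holds. The polynomial $n$ takes each value at most twice, so the integers $n_i=n(z_i)$ are not all equal, say $n_1\ne n_2$. Since $\deg n\le2$,

$$\det\big[\,1\quad z_i\quad z_i^2\quad n_i\,\big]_{i=1}^4=0.\tag{37}$$

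With the $n_i$ fixed, the left side is a polynomial in $z_1,\dots,z_4$ with integer coefficients. It is not the zero polynomial: substituting $z_1=z_2$ gives $\pm(n_1-n_2)$ times the Vandermonde determinant of $z_2,z_3,z_4$. There are countably many such polynomials, and each vanishes on a Lebesgue null set.

**Result 4.** *Any four levels of an informative $2$-exact digital sensor are algebraically dependent over $\mathbb Q$. Hence, for almost every $(z_1,\dots,z_4)\in\mathbb R^4$, no informative digital sensor whose levels include these four is $2$-exact.*

The binomial sensors show that exceptional alphabets exist. We have not classified the noisy $2$-exact sensors on such alphabets, and we do not know whether a $2$-exact informative digital sensor can have infinitely many levels.

## VI. Applications of the Classification

### A. Noise-Free Devices

Let $Z=h(Y)$ with a Borel function $h$. Suppose first that the sensor is $k$-exact and analog. For almost every $z$, the law (11) is concentrated on $h^{-1}(\{z\})$. If $b(z)<1$ for such a $z$, then $h$ is constant almost everywhere, which is excluded. Hence $b(Z)=1$ and $Y=a(Z)$.

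Conversely, $Y=a(Z)$ makes the score (2) a polynomial. For $k\le2$, the polynomial $a$ must have degree one, because $Y$ is unbounded in both directions.

Now let $h$ be monotone with a digital output. With at most $k+1$ levels, the sensor is $k$-exact by interpolation. Suppose that it is $k$-exact and has $k+2$ distinct levels $z_j$. Taking the divided difference of order $k+1$ in (8) gives

$$\sum_j\gamma_j\,s_{z_j}(\theta)=0,\qquad\forall\theta\in\mathbb R,\tag{38}$$

with all $\gamma_j\ne0$.

The cells $h^{-1}(\{z_j\})$ are disjoint intervals of positive length. Their right endpoints $t_j$ are distinct, and at most one is infinite. Let $H(x)=\Phi'(x)/(1-\Phi(x))$. As $\theta\to\infty$, a cell with finite $t_j$ has the score $-H(\theta-t_j)$ up to an exponentially small error. A cell with $t_j=\infty$ has an exponentially small score. So (38) implies

$$\sum_{t_j<\infty}\gamma_jH(\theta-t_j)=O(\theta^{-l})\quad\text{for every }l.\tag{39}$$

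The expansion of Mills' ratio gives the asymptotic series $H(x)\sim x+x^{-1}-2x^{-3}+\cdots$. Let $m\geq0$ be the smallest integer with

$$A_m=\sum_{t_j<\infty}\gamma_jt_j^m\ne0,$$

which exists by the Vandermonde determinant. In (39), the term $x$ of the series contributes only nonnegative powers of $\theta$. The term $x^{-1}$ contributes $A_m\theta^{-m-1}+O(\theta^{-m-2})$. Each term $x^{-i}$ with $i\ge2$ contributes $O(\theta^{-m-i})$. The coefficient of $\theta^{-m-1}$ is therefore $A_m\ne0$, contrary to (39).

**Result 5.** *A noise-free device with analog output is $k$-exact if and only if $Y$ is almost surely a polynomial in $Z$ of degree at most $k$. A noise-free monotone device with digital output is $k$-exact if and only if it has at most $k+1$ levels. In particular, a noise-free monotone device is $2$-exact if and only if it is affine or is a quantizer with at most three levels.*

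For example, no monotone two-bit quantizer with four distinct output labels is $2$-exact.

The smooth limiter of [3] admits a direct argument. It is invertible, so $F(\theta)=1$. Its output is bounded while its score is not, so $S_k(\theta)<1$ for all $k$ and $\theta$. The conservative loss computed for this device is thus entirely the gap of the bound.

### B. Output Models That No Sensor Produces

Suppose that the output follows one of the test models of [3] on an open interval. The model parameters are then smooth in $\theta$, since they are smooth functions of the output moments.

Poisson and exponential outputs have affine scores, so the sensor is $1$-exact. They are neither Gaussian nor binomial, so by Result 3 the sensor is not informative. A zero-mean Laplace output reduces to the exponential case on replacing $Z$ by $|Z|$. A Gaussian output has a score of degree at most two and is analog and unbounded. By Result 2, the sensor is then uninformative or linear up to an affine map.

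**Result 6.** *On no open interval of $\theta$ can a sensor with input (1) have a Poisson, exponential or zero-mean Laplace output with a nonconstant parameter. If its output is Gaussian on an open interval, then the mean is affine in $\theta$ and the variance is constant.*

In particular, the Gaussian model with parameter-dependent variance, used as a conservative replacement in [3], cannot be generated exactly from the input (1).

### C. Calibration on a Grid

The accumulation point in the definition of exactness cannot be replaced by a fine grid. Fix a spacing $\Delta>0$ and write

$$\kappa(z,\theta)=\sin^2\!\Big(\frac{\pi\theta}\Delta\Big)\sin(z-\theta)=\sum_l\xi_l\,\mathrm e^{\mathrm i\alpha_l\theta+\mathrm i\omega_lz}\tag{40}$$

as a finite sum with real frequencies. The function

$$\tilde\kappa(z,y)=\sum_l\xi_l\,\mathrm e^{\alpha_l^2}\,\mathrm e^{\mathrm i\alpha_l(2y-z)+\mathrm i\omega_lz}\tag{41}$$

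is bounded, and it is real because its terms occur in conjugate pairs. For small $\delta>0$, the kernel

$$K(\mathrm dz\mid y)=\Phi'(z-y)\big(1+\delta\tilde\kappa(z,y)\big)\,\mathrm dz\tag{42}$$

is nonnegative.

For $\delta=0$, the conditional law of $2Y-z$ given $Z=z$ is $\mathcal N(\theta,2)$. Integrating (42) against the input law therefore gives

$$p(z;\theta)=\frac{1}{\sqrt{4\pi}}\,\mathrm e^{-(z-\theta)^2/4}\big(1+\delta\kappa(z,\theta)\big).\tag{43}$$

This integrates to one for every $\theta$, since $\kappa$ is odd in $z-\theta$. By completeness of the Gaussian location family, $K(\mathbb R\mid y)=1$, so (42) is a sensor.

At every $\theta\in\Delta\mathbb Z$, both $\kappa$ and $\partial\kappa/\partial\theta$ vanish, and $S_1=S=F=1/2$. However, the output is analog, unbounded, and not Gaussian between the grid points. By Result 2, the sensor is not $2$-exact.

## VII. Conclusion

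For a Gaussian input with unknown mean, exactness of a moment bound on an interval makes the multiplicities of the complex likelihood zeros polynomial in the output. For analog outputs this rules out all zeros and forces a Gaussian conditional law of the input. Among informative sensors, and up to affine maps of the output, the four-moment measure $S$ is then exact only for additive Gaussian noise and for the parabolic sensors. The mean–variance bound is exact only for additive Gaussian noise and for binomial outputs, without any restriction on the alphabet. The classification of noisy digital sensors with $S=F$ on the exceptional alphabets of Result 4 remains open.
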